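# Limits of Weight Adjustment for Controllability of Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a directed weighted consensus network with a spanning tree rooted at its single leader, and let $r$ be the rank deficiency of its controllability matrix. Zhao, Guan and Wang asserted that the fewest edges to be reweighted for controllability is exactly $r$. Their number is only an upper bound, but this paper shows that efficient algorithms cannot improve it in the worst case. Under the Exponential Time Hypothesis, for every fixed $0<\varepsilon<1$, no polynomial-time algorithm distinguishes systems that need at most $r^{\varepsilon}$ new weights from systems that need all $r$. This remains true if the running time is multiplied by any computable function of $r$. Under this hypothesis, the approximation ratio $r$ therefore has the optimal exponent. Distinguishing $\varepsilon r$ from $r$ is shown to be NP-hard. Both results hold for acyclic topologies with positive rational weights and distinct integer Laplacian eigenvalues.

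**Keywords:** Multi-agent systems; Controllability; Weight adjustment; Hardness of approximation

## 1 Introduction

A basic question in distributed control is whether inputs applied to a few leaders can steer a whole network of agents. Tanner [1] posed it for consensus protocols. When the answer is negative, one would like to repair the network with as few modifications as possible.

One kind of repair adds leaders. For general linear systems, Olshevsky [2] proved that a greedy method approximates the fewest actuated states within a logarithmic factor, and that a ratio of smaller order is NP-hard to achieve. Another kind changes the couplings. Zhang and Zhou [3] proved NP-hardness of minimum-cost link addition for structural controllability. Zhang et al. [4] proved NP-hardness of finding the fewest entries of a numerical system to be perturbed. Neither model preserves the edge set and the zero row sums of a Laplacian.

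The weight adjustment problem of Zhao, Guan and Wang [5] preserves both. It asks for the least number $\omega$ of existing edges whose weights must be changed. Theorem 4 of [5] states that $\omega$ equals the rank deficiency $r$. Its proof assumes that one weight affects only one row of the controllability matrix. This is not so, and Section 6 shows that the first example of [5] has $r=2$ and $\omega=1$. It is then natural to ask how much of the difference between $r$ and $\omega$ an algorithm can recover. To our knowledge, this has not been determined.

This paper makes three contributions.

(i) A layered routing problem is realized as weight adjustment on an acyclic topology, with exact control of the rank deficiency.

(ii) Under the Exponential Time Hypothesis (ETH), no polynomial-time or fixed-parameter algorithm can always save even one of the $r$ edges, even when $r^{\varepsilon}$ edges are promised to suffice. Since $r$ suitable edges can be found in polynomial time, the resulting inapproximability factor $r^{1-\varepsilon}$ has the best possible exponent.

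(iii) Under the weaker promise that $\varepsilon r$ edges suffice, saving one edge is NP-hard.

Several ideas come from earlier work. The routing problem is a variant of the condition shortest path problem of Wu et al. [6], who proved tight hardness for a fixed number of demands. Here the whole optimum must be a small power of the number of demands, which calls for a different argument. Labeling random subsets of constraints follows Dinur and Manurangsi [7]. The main combinatorial step uses the sunflower argument of Erdős and Rado [8] and entropy increments of random walks, as in [9]. The structure it produces is related to rainbow clique subdivisions [10].

Section 2 fixes the model. Section 3 proves the upper bound and gives the realization. Section 4 proves the main lower bound, and Section 5 applies the realization to NP-hardness. Section 6 contains two examples, and Section 7 concludes. The combinatorial step is proved in the Appendix.

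**Notations:** $[n]=\{1,\dots,n\}$. The $i$-th unit vector is $e_i$, and $\mathbf 1$ is the all-one vector. $\mathbb F_q$ is the field with $q$ elements. Logarithms and entropies have base 2.

## 2 Preliminaries and problem formulation

### 2.1 Graph theory

Let $\mathbb G$ be a directed graph on $[n]$ without self-loops. An edge $(j,i)$ points from $j$ to $i$ and has weight $a_{ij}>0$. We put $a_{ij}=0$ if there is no such edge. The *degree* of node $i$ is $d_i=\sum_j a_{ij}$, and the Laplacian is $L=\mathrm{diag}(d_1,\dots,d_n)-[a_{ij}]$.

Throughout, $\mathbb G$ contains a spanning tree rooted at node 1. If $\mathbb G$ is acyclic, then $L$ is triangular in a topological order, and its eigenvalues are the degrees.

### 2.2 Problem formulation

With agent 1 as the leader, the consensus protocol gives

$$\dot x=-Lx+e_1u. \tag{1}$$

Let $C=(e_1,Le_1,\dots,L^{n-1}e_1)$. The *rank deficiency* is $r=n-\mathrm{rank}(C)$, and system (1) is controllable exactly when $r=0$.

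**Problem 1 (Weight adjustment [5]).** Find the least number $\omega$ of edges such that giving them new positive weights makes system (1) controllable.

In algorithmic statements the given weights are rational, and $N$ denotes the length of the input.

### 2.3 Constraint satisfaction

A *2-CSP* has variables with values in a finite alphabet $\Sigma$, and $k$ constraints on two variables each. Every variable is assumed to occur in a constraint. The *value* is the largest fraction of constraints satisfied by one assignment. ETH states that 3-SAT has no algorithm subexponential in the number of variables. Two known results are used.

**Lemma 1 ([11, Theorems 1.2 and 4.1]).** Assume ETH. There is $\gamma>0$ such that, for every $\beta>0$ and computable $g$, no algorithm with running time $g(k)|\Sigma|^{O(k^{1-\beta})}$ distinguishes 2-CSPs of value 1 from those of value less than $1-\gamma$.

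In [11] the parameter is the number of variables, and the number of constraints is linear in it. This gives the form above.

**Lemma 2 ([12, 13]).** For every $\eta\in(0,1)$, it is NP-hard to distinguish 2-CSPs of value 1 from those of value at most $\eta$, even when the constraints form a simple bipartite graph on the variables.

## 3 Rank deficiency and fewest edges

Define the rational functions $\xi_i(s)$, called *responses*, and $\zeta_i(s)$ by

$$\xi_1=1,\qquad (d_i-s)\,\xi_i=\zeta_i:=\sum_j a_{ij}\xi_j\quad(i\ge2). \tag{2}$$

The spanning tree makes the follower block of $L$ nonsingular. Hence (2) has a unique solution, and $\xi(0)=\mathbf 1$.

### 3.1 The upper bound

The inequality $\omega\le r$ is the valid half of [5, Theorem 4]. We include a proof because the original one uses the assumption mentioned in Section 1.

**Proposition 1.** System (1) satisfies $\omega\le r$. An adjustment of at most $r$ edges that achieves controllability can be found in polynomial time.

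*Proof:* Delete the first row of $L-sI$, and let $p(s)$ be the vector of signed maximal minors of the remaining matrix. Then $p=p_1\xi$. By the Kalman decomposition, the greatest common divisor $\phi$ of the entries of $p$ has degree $r$. Raising $a_{ij}$ by $t$ changes one row of $L$, so it replaces $p$ by $p+tp^{ij}$ for some polynomial vector $p^{ij}$.

Put $f=\xi'(0)$ and $\Phi=\mathrm{diag}(f)$. Differentiating (2) gives $f_1=0$ and $(Lf)_i=1$ for $i\ge2$. Thus, on the follower rows,

$$L\Phi-\Phi L=I+\sum_{i\ge2}\sum_j a_{ij}(f_j-f_i)\,e_i(e_i-e_j)^T .$$

Replacing $L$ by $\exp(-\tau\Phi)L\exp(\tau\Phi)$ replaces $p$ by $\exp(-\tau\Phi)p$. Differentiation at $\tau=0$ yields

$$p'=\Phi p+\sum_{i\ge2}\sum_j a_{ij}(f_j-f_i)\,p^{ij}.$$

If $r\ge1$, then $\phi$ does not divide $p'$. So some edge $(j,i)$ with $i\ge2$ has $f_i\ne f_j$ and $\phi\nmid p^{ij}$.

The vectors $p$ and $p^{ij}$ are independent over $\mathbb R(s)$. Otherwise $\xi$ would still solve (2) after this weight is raised, forcing $\xi_i=\xi_j$ and $f_i=f_j$. The common zeros of the entries of $p+tp^{ij}$ therefore lie in a finite set that does not depend on $t$. At each point of this set, for all but at most one $t$, the order of vanishing is the smaller of the orders of $p$ and $p^{ij}$. Hence all but finitely many $t$ reduce the rank deficiency.

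Every minor of $C$ has degree less than $n^2$ in $t$, so some $t\in[n^2]$ works. Try all edges and these increments, and repeat at most $r$ times. $\square$

### 3.2 Realization on acyclic topologies

**Lemma 3.** If $\mathbb G$ is acyclic and its degrees are distinct, then $r$ is the number of followers $i$ with $\zeta_i(d_i)=0$.

*Proof:* Since the eigenvalues are distinct, $r$ counts those whose left eigenvector $y$ has $y_1=0$. For the eigenvalue 0 we have $y=e_1$. For $d_i$ with $i\ge2$, choose $y$ supported on $i$ and earlier nodes, with $y_i=1$.

From $(L-sI)\xi=-se_1$ we get $(d_i-s)y^T\xi=-sy_1$. The responses of earlier nodes are finite at $d_i$. Letting $s\to d_i$ gives $\zeta_i(d_i)=-d_iy_1$. $\square$

**Definition 1.** A *layered instance* consists of:

- disjoint nonempty layers $Z_1,\dots,Z_\ell$ of *labels*, each label $z$ having a positive integer *price* $c(z)$;
- *links* between consecutive layers, such that every label outside $Z_1$ is linked to the preceding layer;
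- *demands* $w\in[r]$, each with a set of *admissible* labels.

A *route* of $w$ is a linked sequence of labels admissible for $w$, one from each layer. A set $S$ of labels *serves* $w$ if it contains a route of $w$. Its price is $c(S)=\sum_{z\in S}c(z)$.

**Theorem 1.** From a layered instance with $r$ demands and prices written in unary, one can construct in polynomial time a system (1) of rank deficiency $r$. It has an acyclic topology, positive rational weights and distinct integer eigenvalues, and the following assertions hold.

1. If $S$ contains exactly one route of every demand, then $\omega\le c(S)$.
2. If $\omega<r$, then some set $S$ serves more than $c(S)$ demands.

*Proof:* (Topology) A *gate blocking* $B\subseteq[r]$ is attached to an existing node $i$, called its input. It adds one *relay* for each $w\in B$ and an *output* $o$. Its edges are the *direct edge* $(i,o)$, an edge from $i$ to each relay, and an edge from each relay to $o$.

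For each label $z$, create an *entry* node followed by a chain of gates. The first $r$ gates are *guards*, and each blocks the demands for which $z$ is not admissible. The next $c(z)$ gates are *switches*, and each blocks all demands. The last output is the *exit* of $z$.

Join the leader to the entries of $Z_1$. For each link, join the exit of the earlier label to the entry of the later one. Join all exits of $Z_\ell$ to a *collector*, and join the collector to $r$ leaves, one per demand. The graph is acyclic, and every node is reachable from the leader. Let $n$ be its number of nodes.

(Weights) Put $\lambda_w=(2n+1)w$ for $0\le w\le r$. The edge into leaf $w$ gets weight $\lambda_w$. The edges into an entry, or into the collector, get equal weights.

In a gate, the relay of $w$ will have an integer degree $b_w\in(\lambda_{w-1},\lambda_w)$, depending on the gate. Write

$$\Pi(s)=\prod_{w\in B}\frac{\lambda_w-s}{b_w-s}=1+\sum_{w\in B}\frac{\rho_w}{b_w-s},\qquad 
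\rho_w=(\lambda_w-b_w)\prod_{v\in B\setminus\{w\}}\frac{\lambda_v-b_w}{b_v-b_w}.$$

Interlacing gives $\rho_w>0$. Given the degree $d_o$, assign the weight $\theta=d_o/\Pi(0)$ to the direct edge, and $\theta\rho_w/b_w$ to the edge from relay $w$ to $o$. These weights sum to $d_o$. If the direct weight is raised by $t\ge0$, then

$$\xi_o=\frac{\theta\,\Pi(s)+t}{d_o+t-s}\,\xi_i. \tag{3}$$

It remains to choose the degrees of the non-leaf followers, which we do in topological order. Relays use the intervals above, and all other nodes use $(0,\lambda_1)$. Each interval contains $2n$ integers.

When node $j$ is reached, the function $\zeta_j/d_j$ is already determined. It equals 1 at $s=0$, and its numerator has degree less than $n$. Choose an integer $d_j$ that is neither an earlier degree nor a zero of this function. All these computations take polynomial time.

By (3), every exit has zero response at each of $\lambda_1,\dots,\lambda_r$, and so does the collector. Lemma 3 thus counts exactly the $r$ leaves.

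(Assertion 1) Raise the direct weight of every switch of every label in $S$ by a small $t>0$. This changes $c(S)$ edges. By continuity, the degrees stay distinct, and $\zeta_j(d_j)\ne0$ persists at the non-leaf followers.

By (3), at $s=\lambda_w$ the chain of $z$ multiplies the response by a nonzero factor exactly when $z$ belongs to $S$ and is admissible for $w$. The response of the collector is therefore a sum of nonzero terms, one for each route of $w$ in $S$. There is exactly one term, so Lemma 3 gives controllability.

(Assertion 2) Suppose that changing a set $E$ of fewer than $r$ edges gives controllability. Controllability is an open condition, so we may perturb the new weights to make all degrees distinct. Let $E_0\subseteq E$ be the set of changed edges into leaves. Let $S$ be the set of labels each of whose switches contains an edge of $E$. Then $c(S)\le|E|-|E_0|$.

If the edge into leaf $w$ is unchanged, Lemma 3 shows that the collector has nonzero response at $\lambda_w$. Trace this nonzero response back to the leader. We obtain a linked sequence of labels in which, by (3), every gate blocking $w$ contains an edge of $E$. These labels lie in $S$. They are also admissible for $w$, because $E$ cannot meet all $r$ guards of a label.

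Hence $S$ serves at least $r-|E_0|>c(S)$ demands. $\square$

## 4 Lower bound for the weight adjustment problem

We now build layered instances in which a solution of a 2-CSP serves all demands cheaply, while any set that serves more demands than its price yields an almost perfect assignment.

### 4.1 Words and webs

Fix an integer $m\ge2$ and the constants

$$\ell=2\cdot4^{4m},\qquad \Lambda=4\ell\cdot2^{100m^2}.$$

For a prime $q>\ell$, put

$$\Delta=\lceil q^{1/m}\rceil,\qquad c=2(\ell\Delta)^m,\qquad M=\lfloor\Delta^{1/3}\rfloor .$$

The elements of $U=[\ell]\times\mathbb F_q$ are called *sites*. A *word* is a set $\{(i,P(i)):i\in[\ell]\}$, where $P$ is a polynomial over $\mathbb F_q$ of degree less than $m$. There are $q^m$ words, and two distinct words share fewer than $m$ sites.

**Definition 2.** A *word instance* is a layered instance in which every label of $Z_i$ has price $c$ and has a site in $\{i\}\times\mathbb F_q$. The demands are the $r=q^m$ words. A label is admissible for a word exactly when its site belongs to that word.

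**Definition 3.** A *web* consists of pairwise disjoint sets $K_1,\dots,K_M\subseteq U$ and, for each pair $a<b$ in $[M]$, pairwise disjoint sets $R_{ab}^1,\dots,R_{ab}^M\subseteq U$. Each of these sets has at most $\Lambda$ elements.

**Proposition 2.** Let $q$ be sufficiently large in terms of $m$. Suppose that a set $S$ in a word instance serves more than $c|S|$ words. Then there are a web and labels $z_1,\dots,z_M\in S$ with the following properties.

1. The site of $z_a$ lies in $K_a$.
2. For all $a<b$ and $\nu\in[M]$, some walk joins $z_a$ to $z_b$ through labels with sites in $K_a\cup K_b\cup R^\nu_{ab}$. Links may be traversed in either direction.

*Proof:* This is given in the Appendix. $\square$

The next lemma distributes $k$ constraints over the sites so that every web carries almost all of them.

**Lemma 4.** Let $k$ be sufficiently large in terms of $m$. Let $q$ be the least prime in $[\sqrt k,2\sqrt k]$, and put $\alpha=M^{-1/(4\Lambda)}$. There are sets $A_1,\dots,A_k\subseteq U$, computable from $k$, such that each site lies in at most $2\alpha k$ of them. Moreover, for every web there is $G\subseteq[k]$ with $|G|\ge k-2q$ such that:

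(a) for each $\kappa\in G$ and each $a<b$, some $R^\nu_{ab}$ is contained in $A_\kappa$;

(b) for all distinct $\kappa,\kappa'\in G$, some $K_a$ is contained in $A_\kappa\cap A_{\kappa'}$.

*Proof:* Put each site into each $A_\kappa$ independently with probability $\alpha$. Note that $M=\Theta(k^{1/(6m)})$. By the Chernoff bound, the first requirement fails with probability at most $\ell q\exp(-\alpha k/3)=o(1)$.

Fix a web. Call a pair $\{\kappa,\kappa'\}$ *bad* if it violates (b) or if one of its members violates (a). Since $M\alpha^{2\Lambda}=\sqrt M$, the disjointness in Definition 3 shows that a pair is bad with probability at most

$$(1+M^2)\exp(-\sqrt M)\le k^{-3}.$$

Disjoint pairs are bad independently. So the probability that there are $q$ disjoint bad pairs is at most $(k^2k^{-3})^q=k^{-q}$.

There are at most $(\ell q+1)^{\Lambda M^3}=k^{O(\sqrt q)}$ webs. With probability $1-o(1)$, none of them has $q$ disjoint bad pairs. For each web, obtain $G$ by deleting from $[k]$ a maximal family of disjoint bad pairs. Then $G$ contains no bad pair and $|G|\ge k-2q\ge2$, which gives (a) and (b).

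Suitable sets therefore exist, and exhaustive search finds them. $\square$

### 4.2 Optimality of the rank deficiency bound

**Theorem 2.** Assume ETH and fix $0<\varepsilon<1$. There is $\delta>0$ such that, for every computable $g$, no algorithm with running time $g(r)N^{O(r^\delta)}$ distinguishes between

$$\omega\le r^{\varepsilon}\qquad\text{and}\qquad\omega=r$$

for systems (1) with $r\ge2$. This holds even for acyclic topologies with positive rational weights and distinct integer eigenvalues.

*Proof:* Let $m=\lceil3/\varepsilon\rceil$. Take a 2-CSP with constraints $1,\dots,k$. We may assume that $k$ is large, since instances with bounded $k$ can be solved by enumeration. Take $q$ and $A_1,\dots,A_k$ from Lemma 4.

(Construction) A site $\sigma$ *owns* the constraints $\kappa$ with $\sigma\in A_\kappa$. The labels at $\sigma$ are the assignments to the variables of these constraints that satisfy all of them. Link two labels in consecutive layers if they agree on their common variables.

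Delete the labels that cannot be reached by forward links from the first layer. If a layer becomes empty, the 2-CSP is unsatisfiable and we stop. Otherwise we have a word instance, and Theorem 1 converts it into a system with $r=q^m$.

(Value 1) Restrict a satisfying assignment to each site. The resulting $\ell q$ labels contain exactly one route of every word. Since $\Delta^m\le2^mq$, Theorem 1 gives, for large $q$,

$$\omega\le c\,\ell q\le2\ell(2\ell)^mq^2\le q^3\le r^\varepsilon .$$

(Value less than $1-\gamma$) Suppose that $\omega<r$. Theorem 1 and Proposition 2 give a web and labels $z_1,\dots,z_M$. Take $G$ from Lemma 4.

Fix $\kappa\in G$. By (b), at least one index $a$ has $K_a\subseteq A_\kappa$. For each such $a$, the label $z_a$ assigns values to the two variables of $\kappa$ and satisfies $\kappa$.

These values do not depend on $a$. Indeed, if $K_a,K_b\subseteq A_\kappa$, then (a) provides a walk from $z_a$ to $z_b$ all of whose sites own $\kappa$. Consecutive labels of this walk agree on the variables of $\kappa$.

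We have thus attached a satisfying pair of values to every $\kappa\in G$. By (b), the values for any two constraints in $G$ can be read from a common label, so they agree on shared variables. One assignment therefore satisfies at least $k-4\sqrt k>(1-\gamma)k$ constraints, a contradiction. By Proposition 1, $\omega=r$.

(Running time) Put $\beta=1/(25m\Lambda)$, so that $\alpha\le k^{-\beta}$ for large $k$. There are at most $\ell q|\Sigma|^{4\alpha k}$ labels. Both $N$ and the construction time are thus at most $g_1(k)|\Sigma|^{O(k^{1-\beta})}$ for a computable $g_1$.

With $\delta=\beta/m$ we have $r^\delta=O(k^{\beta/2})$. An algorithm as in the theorem would distinguish the two kinds of 2-CSP in time $g_2(k)|\Sigma|^{O(k^{1-\beta/2})}$ for a computable $g_2$. This contradicts Lemma 1. $\square$

**Corollary 1.** Problem 1 has a polynomial-time approximation with ratio $r$. Under ETH, for fixed $0<\varepsilon<1$ and computable $g$, no algorithm with running time $g(r)N^{O(1)}$ always achieves controllability by changing at most $r^{1-\varepsilon}\omega$ edges. The same holds with $\omega^{1/\varepsilon}$ in place of $r^{1-\varepsilon}\omega$.

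*Proof:* The first assertion follows from Proposition 1. If $r\ge2$ and $\omega\le r^{\varepsilon/2}$, either guarantee produces fewer than $r$ edges. This contradicts Theorem 2 applied with $\varepsilon/2$. $\square$

**Remark 1.** The two repairs considered in [5] thus behave very differently. Leader selection has a logarithmic approximation by [2]. Under ETH, efficient weight adjustment cannot guarantee any fixed power of the optimum.

## 5 An application

Applied to instances with three layers, Theorem 1 gives a smaller gap that does not depend on ETH.

**Theorem 3.** For every fixed $0<\varepsilon<1$, it is NP-hard to distinguish $\omega\le\varepsilon r$ from $\omega=r$ for systems (1) with $r\ge1$. This holds even for acyclic topologies with positive rational weights and distinct integer eigenvalues.

*Proof:* Let $T=\lceil3/\varepsilon\rceil$. Take a 2-CSP from Lemma 2 with $\eta=T^{-3}$ and $k$ constraints.

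The first layer is a single label of price $k$, linked to the whole second layer. The second and third layers consist of the pairs (variable, value) from the two sides of the constraint graph. Such a pair has price $\deg(v)$, the number of constraints containing its variable $v$. Two pairs are linked if they satisfy a constraint between their variables. Unreachable labels are treated as in Theorem 2.

Each constraint gives $T$ demands, so $r=Tk$. The admissible labels of these demands are the first label and the labels of the two variables of the constraint.

A satisfying assignment gives a set of price $3k\le\varepsilon r$ with exactly one route per demand. Thus $\omega\le\varepsilon r$.

Now let the value be at most $T^{-3}$, and let $S$ serve some demand. Then $S$ contains the first label. We use the standard list-decoding count. Call a variable *heavy* if $S$ contains at least $T$ of its labels. The labels of a heavy variable $v$ cost at least $T\deg(v)$, which is the number of demands involving $v$.

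Suppose that $k'$ served constraints have no heavy variable. Choosing values at random from $S$ satisfies at least $k'/T^2$ of them on average, so $k'\le k/T$. They account for at most $k$ demands, which is the price of the first label.

Hence no set serves more demands than its price. Theorem 1 and Proposition 1 give $\omega=r$. $\square$

## 6 Simulation

The following two examples can be checked in exact arithmetic.

**Example 1.** Let $L$ be the Laplacian of [5, Example 1], and obtain $\tilde L$ by changing $a_{31}$ from 1 to 3:

$$L=\begin{pmatrix}0&0&0&0\\-1&1&0&0\\-1&-1&2&0\\-1&-1&-1&3\end{pmatrix},\qquad
\tilde L=\begin{pmatrix}0&0&0&0\\-1&1&0&0\\-3&-1&4&0\\-1&-1&-1&3\end{pmatrix}.$$

Since $L^2e_1=Le_1=(0,-1,-1,-1)^T$, we have $r=2$. The controllability matrix of $\tilde L$ has determinant 48. Thus $\omega=1$, and the equality in [5, Theorem 4] fails.

**Example 2.** The following system consists of one gate and two leaves:

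$$L=\begin{pmatrix}0&0&0&0&0&0\\-1&1&0&0&0&0\\-3&0&3&0&0&0\\-6&-9&-1&16&0&0\\0&0&0&-2&2&0\\0&0&0&-4&0&4\end{pmatrix},\qquad
\zeta_4(s)=\frac{6(2-s)(4-s)}{(1-s)(3-s)}.$$

The zeros of $\zeta_4$ are the degrees of the leaves, so $r=2$ by Lemma 3. Raising $a_{41}$ from 6 to 7 adds 1 to $\zeta_4$ and makes the system controllable. In the same way, Theorem 1 with a single label of price 1, admissible for all demands, gives $\omega=1$ for any prescribed $r\ge1$.

## 7 Conclusion

For directed weighted single-leader networks, the rank deficiency $r$ can overestimate the fewest edges to be reweighted by a factor of $r$. Under ETH, it nevertheless has the best approximation exponent available to polynomial-time or fixed-parameter algorithms, and saving one edge is hard even when $r^\varepsilon$ edges suffice.

The hard systems are directed and have non-unit weights. Whether the same gap holds for unit weights, for undirected graphs, or under $\mathrm P\ne\mathrm{NP}$ alone is not settled here.

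## 8 Appendix

**Proof of Proposition 2.** Let $W$ be the set of words served by $S$, so that $|W|>c|S|$. Fix one route in $S$ for each of them. The proof has four parts.

**Part 1: Sunflowers.** A *sunflower* is a family of $\Delta$ words whose pairwise intersections all equal one set, its *kernel*. A kernel has fewer than $m$ sites.

A family without a sunflower has at most $(\ell\Delta)^m$ words. To see this, we show by induction on $j$ that any set $Y$ of $m-j$ sites lies in at most $(\ell\Delta)^j$ members. The case $j=0$ is clear. For $j\ge1$, take a maximal collection of members that contain $Y$ and are pairwise disjoint outside $Y$. It has fewer than $\Delta$ members, and so covers fewer than $\ell\Delta$ sites outside $Y$. Every member containing $Y$ contains one of these sites, and the induction hypothesis applies.

For each $z\in S$, remove sunflowers one at a time from the family of words routed through $z$, until at most $(\ell\Delta)^m$ words remain. Each removed sunflower, together with its label $z$, is called a *hub*. Its kernel contains the site of $z$.

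In total, at most $c|S|/2<|W|/2$ words are left over. So at least $|W|/2$ words belong to a hub in every layer. Call these words *regular*.

**Part 2: A graph of hubs.** Fix a regular word. Let $J_i\subseteq[\ell]$ be the set of layers met by the kernel of its hub in layer $i$, so that $|J_i|<m$. We claim that

$$J_i\cap J_j\cap\{i,\dots,j\}=\emptyset\quad\text{for some }i<j. \tag{4}$$

Suppose not, and let $d\in\{4,4^2,\dots,4^{4m}\}$. There are at least $\ell/2$ pairs $(i,i+d)$. Each has an end $i'$ such that $J_{i'}$ contains an element at distance between $d/2$ and $d$ from $i'$. An index belongs to at most two pairs, so at least $\ell/4$ indices have such an element. The $4m$ distance ranges are disjoint. Hence $\sum_i|J_i|\ge m\ell$, a contradiction.

Choose $i<j$ for which at least $|W|/(2\ell^2)$ regular words satisfy (4). Regard each of these words as an edge between its hubs in layers $i$ and $j$. The two layers have at most $2|W|/\Delta\le r$ hubs in total. Repeatedly deleting hubs of degree less than

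$$D=\Delta/(4\ell^2)$$

therefore leaves a nonempty graph $\mathbb H$ of minimum degree at least $D$.

From now on, restrict all words and kernels to the layers $i,\dots,j$. Write $K(h)$ for the restricted kernel of hub $h$. The sunflower property and (4) give:

(P1) The sets $w\setminus K(h)$, for the edges $w$ at $h$, are pairwise disjoint.

(P2) If $w$ joins $h$ to $h'$, then $K(h')\subseteq w\setminus K(h)$.

Kernels are nonempty, so $\mathbb H$ has no parallel edges. A walk in $\mathbb H$ yields a walk on labels whose sites lie in the union of its edges.

**Part 3: Robust connections.** Let $X_0,X_1,\dots$ be the simple random walk on $\mathbb H$, started from the distribution proportional to degree. It is stationary and reversible.

The conditional entropies $H_t=H(X_t\mid X_0)$ lie in $[0,\log r]$. By telescoping, some power of two $t<2^{100m^2}$ satisfies

$$H_{2t}-H_t\le\frac{\log r}{100m^2}\le\frac{\log\Delta}{100}. \tag{5}$$

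Call two hubs $h,h'$, possibly equal, *well connected* if the following holds. For every set $F$ of at most $M\Lambda$ sites disjoint from $K(h)\cup K(h')$, some walk of $2t$ edges joins $h$ to $h'$ and avoids $F$. If they are not well connected, fix a set $F(h,h')=F(h',h)$ witnessing this. Otherwise put $F(h,h')=\emptyset$.

Let $\mathcal E$ be the event that one of the first $t$ edges of the random walk meets $F(X_0,X_{2t})$. If $X_0$ and $X_{2t}$ are not well connected, one of the two halves of the walk meets this set. By reversibility,

$$\Pr(X_0,X_{2t}\text{ are not well connected})\le2\Pr(\mathcal E). \tag{6}$$

First consider a fixed starting hub, and a fixed set $F$ of at most $M\Lambda$ sites disjoint from its kernel. As long as the walk has avoided $F$, the current kernel avoids $F$ by (P2). By (P1), at most $|F|$ edges at the current hub then meet $F$. So the first $t$ edges meet $F$ with probability at most

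$$tM\Lambda/D\le\Delta^{-1/2}$$

for large $q$.

It follows that $\mathcal E$ has probability at most $\Delta^{-1/2}$ under the modified law of $(X_0,\dots,X_t,X_{2t})$ in which $X_{2t}$ is resampled given $X_0$, independently of $X_1,\dots,X_t$. By the Markov property and stationarity, the relative entropy of the true law with respect to the modified law is

$$I(X_1,\dots,X_t\,;X_{2t}\mid X_0)=H_{2t}-H_t .$$

The data processing inequality, applied to the indicator of $\mathcal E$, gives

$$\Pr(\mathcal E)\cdot\tfrac12\log\Delta\le H_{2t}-H_t+1 .$$

By (5), $\Pr(\mathcal E)\le1/20$ for large $q$. The left side of (6) is thus at most $1/10$.

**Part 4: The web.** Given $X_t=h_0$, the hubs $X_0$ and $X_{2t}$ are independent. By reversibility, both have the law $\mu$ of the endpoint of a $t$-step walk from $h_0$. Fix $h_0$ such that two independent samples of $\mu$ are well connected with probability at least $9/10$. Applying (P1) and (P2) to the last step of the walk gives

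$$\mu\{h:\sigma\in K(h)\}\le1/D\quad\text{for every site }\sigma. \tag{7}$$

Call $h$ *central* if the hubs well connected to it have $\mu$-measure at least $2/3$. By Markov's inequality, the central hubs have measure at least $7/10$. Since $Mm/D<7/10$ for large $q$, (7) lets us choose central hubs $h_1,\dots,h_M$ one after another so that their kernels $K_a=K(h_a)$ are pairwise disjoint. Let $z_a$ be the label of $h_a$. Property 1 holds.

Fix $a<b$, and let $F$ be a set of at most $M\Lambda$ sites disjoint from $K_a\cup K_b$. The hubs well connected to both $h_a$ and $h_b$ have measure at least $1/3$, which exceeds $M\Lambda/D$ for large $q$. By (7), one of them has a kernel disjoint from $F$. Passing through it gives a walk of $4t$ edges from $h_a$ to $h_b$ that avoids $F$.

Apply this for $\nu=1,\dots,M$ in turn, with $F=R^1_{ab}\cup\dots\cup R^{\nu-1}_{ab}$. Let $R^\nu_{ab}$ consist of the sites of the resulting walk outside $K_a\cup K_b$. Then $|R^\nu_{ab}|\le4t\ell\le\Lambda$, so every choice of $F$ is permitted, and the sets $R^\nu_{ab}$ are pairwise disjoint. They complete the web and give property 2. $\square$

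## References

[1] H. G. Tanner, On the controllability of nearest neighbor interconnections, *Proc. IEEE CDC*, 2004.

[2] A. Olshevsky, Minimal controllability problems, *IEEE Trans. Control of Network Systems*, 2014. arXiv:1304.3071.

[3] Y. Zhang and T. Zhou, Minimal structural perturbations for network controllability: complexity analysis, arXiv:1803.07928.

[4] Y. Zhang, Y. Xia, Y. Zhan and Z. Sun, Zero-norm distance to controllability of linear dynamic networks, *IEEE Trans. Cybernetics*, 2024.

[5] B. Zhao, Y. Guan and L. Wang, Leader selection and weight adjustment for controllability of multi-agent systems, arXiv:1503.05913.

[6] J. Wu, A. Khodaverdian, B. Weitz and N. Yosef, Connectivity problems on heterogeneous graphs, *Algorithms for Molecular Biology*, 2019.

[7] I. Dinur and P. Manurangsi, ETH-hardness of approximating 2-CSPs and directed Steiner network, *Proc. ITCS*, 2018. arXiv:1805.03867.

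[8] P. Erdős and R. Rado, Intersection theorems for systems of sets, *J. London Math. Soc.*, 1960.

[9] V. A. Kaimanovich and A. M. Vershik, Random walks on discrete groups: boundary and entropy, *Ann. Probab.*, 1983.

[10] T. Jiang, A. Methuku and L. Yepremyan, Rainbow Turán number of clique subdivisions, *European J. Combin.*, 2023.

[11] V. Guruswami, B. Lin, X. Ren, Y. Sun and K. Wu, Almost optimal time lower bound for approximating parameterized clique, CSP, and more, under ETH, arXiv:2404.08870.

[12] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, Proof verification and the hardness of approximation problems, *J. ACM*, 1998.

[13] R. Raz, A parallel repetition theorem, *SIAM J. Comput.*, 1998.
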